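# A Short Proof of Polynomiality for the Zhang Family over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extending work of Monteiro, Schmieta and Alizadeh proved that a short step along any direction of the Zhang family keeps a well-centered feasible point near the central path. We give an elementary proof of their theorem, under a slightly weaker condition on the constants. After scaling, the new primal and dual iterates are polynomials in one matrix up to a small error, so their product can be computed directly. With one more inequality the proof works in every euclidean Jordan algebra, without a matrix representation. From a well-centered feasible start, the short-step and predictor-corrector methods therefore reduce the duality gap by a constant factor in $\mathcal O(\sqrt r)$ iterations on every symmetric cone of rank $r$, including the octonion cone.

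## 1 Introduction

Let $\mathcal K$ be a symmetric cone, and take the dual pair of problems

$$\text{(P)}\quad \min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\in\mathcal K\},$$

$$\text{(D)}\quad \max\{b^Ty:\ \textstyle\sum_i y_iA_i+S=C,\ S\in\mathcal K\}.$$

Primal-dual methods take Newton steps on a symmetrized form of $XS=\mu I$. The Zhang family [Zha98], also called the Monteiro–Zhang family, has one symmetrization for each scaling $P$. The choice $P=I$ gives the $XS+SX$ method [AHO98].

Monteiro [Mon98] proved a square-root iteration bound for the whole family in semidefinite programming. Schmieta and Alizadeh [SA98, Theorem 1] (see also [SA01]) carried his one-step theorem over to Jordan algebras of symmetric matrices, and reached the quadratic cone through Clifford algebras. Theirs is the theorem we reprove. Monteiro and Tsuchiya treated the quadratic cone directly [MTs00]. The Jordan-algebraic analysis in [SA03] covers all symmetric cones, but only scalings that make the two iterates commute.

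The proof in [SA98] has eight lemmas, most of which refer to [Mon98] for their proofs. Besides one matrix inequality, it needs:

1. weighted norms of the steps, and estimates for an auxiliary family of matrices $\Phi_\theta$;
2. bounds on the dual step $\Delta S$ and on the product $\Delta X\Delta S$;
3. an expansion in the step length, with a continuity argument to stay inside the cone;
4. an inequality comparing the centrality measure with symmetrizations of a nonsymmetric product.

The closest arguments known to us are those of Monteiro and Tsuchiya [MTs99, MTs00] and the exposition of Monteiro and Todd [MTo00]. As we recall them, they avoid the first item by scaling with $X^{1/2}$, and keep the other three.

Our proof needs none of the four. When the current point is scaled to $X=I$ and $\mu=1$, the new pair is

$$I+U,\qquad \sigma I-U+Z,$$

where $Z$ is of second order. Without $Z$ the two matrices commute, and their product is $\sigma I-(1-\sigma)U-U^2$. This gives both centrality and feasibility.

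Several ingredients are borrowed. Lemma 1 is Monteiro's matrix inequality, in the form (28) of [SA98], and we prove it in three lines. The scaling and the orthogonality estimate in Lemma 2 follow Monteiro and Tsuchiya. The identity $(I+U)(I-U)=I-U^2$ underlies the analysis of the *primal* Newton method in [RV92, HKRT97]. The simplification comes from treating every direction of the Zhang family as an inexact primal step.

Section 2 fixes notation, and section 3 contains the complete proof of the theorem of [SA98]. Section 4, on which that proof does not depend, extends it to all symmetric cones. For the $XS+SX$ method this answers the question at the end of [SA98]; we know of no earlier answer. Section 5 concludes.

## 2 Definitions and Notation

Let $\mathcal S$ be a linear space of real symmetric $n\times n$ matrices that contains $I$ and is closed under $X\circ Y=\frac12(XY+YX)$. Its positive semidefinite and positive definite elements form the sets $\mathcal K$ and $\mathcal K^+$. For $X,Y\in\mathcal S$ we have $XYX=2X\circ(X\circ Y)-X^2\circ Y\in\mathcal S$. For $X\in\mathcal K^+$ the matrices $X^{\pm1/2}$ are polynomials in $X$, so they also lie in $\mathcal S$.

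For real $n\times n$ matrices put $\langle A,B\rangle=k\,\mathrm{Tr}(AB^T)$ and $\|A\|_F=\langle A,A\rangle^{1/2}$, and let $\|A\|_2$ be the operator norm. Both $\|AB\|_F$ and $\|BA\|_F$ are at most $\|A\|_F\|B\|_2$. The constant $k>0$ is assumed to satisfy

$$\|X\|_2\le\|X\|_F\quad\text{for all }X\in\mathcal S. \tag{1}$$

In particular $r\stackrel{\rm def}{=}\langle I,I\rangle\ge1$. This setting includes that of [SA98].

For $X\in\mathcal K^+$ and $S\in\mathcal S$ define

$$\mu=\langle X,S\rangle/r,\qquad d(X,S)=\|X^{1/2}SX^{1/2}-\mu I\|_F .$$

Both depend only on the eigenvalues of $XS$. Hence

$$d(G^{-1}XG^{-1},\,c\,GSG)=c\,d(X,S)\qquad(G\in\mathcal K^+,\ c>0). \tag{2}$$

The neighborhood $\mathcal N_F(\gamma)$ consists of the feasible triples $(X,S,y)$ with $X,S\in\mathcal K^+$ and $d(X,S)\le\gamma\mu$.

## 3 The Zhang family and the Newton step

Let $C,A_i\in\mathcal S$. Call a nonsingular matrix $P$ *admissible* if $\tilde X=PXP^T$ and $\tilde S=P^{-T}SP^{-1}$ lie in $\mathcal S$ for all $X,S\in\mathcal S$. Let $H_P(N)$ be the symmetric part of $PNP^{-1}$, so that $H_P(XS)=\tilde X\circ\tilde S$. At a feasible point, the direction $(\Delta X,\Delta S,\Delta y)\in\mathcal S\times\mathcal S\times\mathbb R^m$ with centering parameter $\sigma\in[0,1]$ is defined by

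$$\langle A_i,\Delta X\rangle=0\quad(i=1,\dots,m),\qquad \textstyle\sum_i\Delta y_iA_i+\Delta S=0, \tag{3}$$

$$H_P(N)=0,\qquad\text{where } N=\Delta X\,S+X\Delta S+XS-\sigma\mu I. \tag{4}$$

From (3), and from the trace of (4), we get

$$\langle\Delta X,\Delta S\rangle=0,\qquad \langle\Delta X,S\rangle+\langle X,\Delta S\rangle=(\sigma-1)\langle X,S\rangle. \tag{5}$$

With $G=X^{1/2}$, define the following elements of $\mathcal S$:

$$U=G^{-1}\Delta X\,G^{-1},\qquad V=\frac{G\,\Delta S\,G}{\mu},\qquad E=\frac{GSG}{\mu}-I,\qquad Z=U+V+E+(1-\sigma)I .$$

### 3.1 The short proof

**Lemma 1** *If $M$ is symmetric positive definite, $Z$ is symmetric and $M(Z+B)$ is skew-symmetric, then $\|Z\|_F\le\sqrt2\,\|B\|_F$.*

**Proof:** Choose an orthonormal basis in which $M=\mathrm{diag}(\lambda_i)$. Then $\lambda_i(Z_{ij}+B_{ij})+\lambda_j(Z_{ij}+B_{ji})=0$, so $-Z_{ij}$ is a weighted average of $B_{ij}$ and $B_{ji}$. Thus $Z_{ij}^2\le B_{ij}^2+B_{ji}^2$, and we sum over $i,j$. ∎

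**Lemma 2** *Let $(X,S,y)\in\mathcal N_F(\gamma)$ with $\sqrt2\gamma\le\frac38$. Write $\sigma=1-\delta/\sqrt r$ and $\rho=\sqrt{\gamma^2+\delta^2}$. Then every solution of (3)–(4) satisfies*

$$\|Z\|_F\le\sqrt2\,\gamma\,\|U\|_F,\qquad \|U\|_F\le\tfrac85\rho .$$

**Proof:** By (4), $PNP^{-1}$ is skew-symmetric. So is

$$(PG)^T(PNP^{-1})(PG)=M\,G^{-1}NG=\mu M(Z+UE),\qquad M=(PG)^T(PG).$$

Since $\|E\|_2\le\|E\|_F\le\gamma$, Lemma 1 gives the first bound. Next, $\langle U,V\rangle=0$ by (5), and $\langle E,I\rangle=0$ by the definition of $\mu$. Hence

$$\|U\|_F\le\|U+V\|_F\le\|E+(1-\sigma)I\|_F+\|Z\|_F\le\rho+\tfrac38\|U\|_F ,$$

which gives the second bound. ∎

**Theorem 1** *Let $\gamma,\Gamma\in(0,1)$, $\delta\in[0,\sqrt r]$ and $\sigma=1-\delta/\sqrt r$ satisfy*

$$7(\gamma^2+\delta^2)\le\sigma\Gamma,\qquad \frac{2\sqrt2\,\gamma}{1-\gamma}\le1. \tag{6}$$

*Let $(X,S,y)\in\mathcal N_F(\gamma)$, let $P$ be admissible, and let $(\Delta X,\Delta S,\Delta y)$ solve (3)–(4). Then*

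*(a) $(\hat X,\hat S,\hat y)=(X+\Delta X,\,S+\Delta S,\,y+\Delta y)\in\mathcal N_F(\Gamma)$;*

*(b) $\langle\hat X,\hat S\rangle=\sigma\langle X,S\rangle$.*

Theorem 1 of [SA98] has the same conclusions, with the first condition in (6) replaced by the stronger $7(\gamma^2+\delta^2)/(1-\gamma)\le\sigma\Gamma$.

**Proof:** Part (b) follows from (5), and (3) preserves the linear constraints.

By (6) we have $\sqrt2\gamma\le\sqrt2/(1+2\sqrt2)<\frac38$ and $7\rho^2<1$. So Lemma 2 applies, and $t=\|U\|_F\le\frac85\rho<1$. The scaled new iterates are

$$G^{-1}\hat XG^{-1}=I+U,\qquad G\hat SG/\mu=I+E+V=\sigma I-U+Z .$$

By (1), $I+U$ is positive definite, and hence so is $\hat X$. The matrix $R=(I+U)^{1/2}$ commutes with $U$, so

$$R(\sigma I-U+Z)R-\sigma I=RZR-U^2-(1-\sigma)U. \tag{7}$$

By (2) and (b), the left side has norm $d(\hat X,\hat S)/\mu$. Therefore

$$d(\hat X,\hat S)/\mu\le t^2+(1-\sigma)t+(1+t)\|Z\|_F. \tag{8}$$

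Now use $1-\sigma\le\delta$, $\ \|Z\|_F\le\sqrt2\gamma t\le\frac38t$ and $\delta+\sqrt2\gamma\le\sqrt3\rho$. The right side of (8) is at most

$$\tfrac{11}8t^2+\sqrt3\,\rho t\le\left(\tfrac{88}{25}+\tfrac{8\sqrt3}5\right)\rho^2\le7\rho^2\le\sigma\Gamma .$$

Thus $d(\hat X,\hat S)\le\Gamma\sigma\mu$, which by (b) is the required bound. Finally, (7) has norm less than $\sigma$. By (1), $R(\sigma I-U+Z)R$ is positive definite, and hence so is $\hat S$. ∎

**Remark 1** Under the hypotheses of Lemma 2 the direction exists, and $(\Delta X,\Delta S)$ is unique. Indeed, (3) says that $(\Delta X,\Delta S)\in\mathcal A^\perp\times\mathcal A$, where $\mathcal A$ is the span of the $A_i$. This space has the dimension of $\mathcal S$, so (4) is a square linear system on it. For a solution of the homogeneous system, $M(U+V+UE)$ is skew-symmetric. Lemma 1 then gives $\|U\|_F^2+\|V\|_F^2=\|U+V\|_F^2\le2\gamma^2\|U\|_F^2$, so $U=V=0$.

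## 4 Application to all symmetric cones

Theorem 1 already applies to the matrix representations used in [SA98]. We now show that no representation is needed. The only step that requires a new argument is Lemma 1.

### 4.1 Euclidean Jordan algebras

From now on $\mathcal S$ is any euclidean Jordan algebra, with identity $I$, cone of squares $\mathcal K$ and interior $\mathcal K^+$. Every symmetric cone arises in this way. The inner product makes each operator $L(a):b\mapsto a\circ b$ self-adjoint. Its norm is $\|a\|_F$, and $\|a\|_2$ is the largest absolute value of an eigenvalue of $a$. We still assume (1) and put $r=\langle I,I\rangle$. For the trace inner product, (1) holds and $r$ is the rank.

Define

$$Q(a)=2L(a)^2-L(a^2),\qquad \{a,b,c\}=(a\circ b)\circ c+a\circ(b\circ c)-(a\circ c)\circ b .$$

For matrices, $Q(a)b=aba$ and $\{a,b,c\}=\frac12(abc+cba)$. We use the following textbook facts [FK94, Chapters II–IV].

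1. Each $a$ has a decomposition $\sum\lambda_ic_i$ into orthogonal idempotents with sum $I$, and $a\in\mathcal K^+$ exactly when all $\lambda_i>0$. The eigenvalues of $L(a)$ are among the numbers $(\lambda_i+\lambda_j)/2$, and those of $Q(a)$ are among the $\lambda_i\lambda_j$.
2. $Q(Q(a)b)=Q(a)Q(b)Q(a)$. For $a\in\mathcal K^+$, the operator $Q(a)$ has inverse $Q(a^{-1})$ and maps $\mathcal K^+$ onto itself.
3. Each commutator $D=[L(a),L(b)]$ is a derivation, that is, $[D,L(c)]=L(Dc)$ for all $c$.

The triple product is symmetric in its outer arguments, and $\{a,b,a\}=Q(a)b$. Polarizing fact 2 therefore gives

$$g\{a,b,c\}=\{ga,\,g^{-1}b,\,gc\}\qquad(g=Q(p),\ p\in\mathcal K^+). \tag{9}$$

The centrality measure is $d(X,S)=\|Q(X^{1/2})S-\mu I\|_F$. For $P\in\mathcal K^+$, the Zhang direction is defined by (3) and the Jordan form of (4),

$$\widetilde{\Delta X}\circ\tilde S+\tilde X\circ\widetilde{\Delta S}+\tilde X\circ\tilde S=\sigma\mu I. \tag{10}$$

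Here a tilde applies $Q(P)$ to primal variables and $Q(P)^{-1}$ to dual variables.

### 4.2 The proof without matrices

Put $\kappa(a,b)=\langle a^2,b^2\rangle-\|a\circ b\|_F^2$. The next lemma is the Jordan form of a classical fact: the curvature operator of a symmetric space of noncompact type is semidefinite (see [Pet06]). We adapt the usual trace argument.

**Lemma 3** *For all $a,b,p,q\in\mathcal S$ we have $\kappa(a,b)\ge0$ and*

$$\langle[L(a),L(b)]q,\,p\rangle^2\le\kappa(a,b)\,\kappa(p,q).$$

**Proof:** Give the space of skew-adjoint operators on $\mathcal S$ the inner product $(T,T')=-\frac12\mathrm{Tr}(TT')$. It is spanned by the operators $p\wedge q:c\mapsto\langle q,c\rangle p-\langle p,c\rangle q$, and $(T,p\wedge q)=\langle Tq,p\rangle$. For an orthonormal basis $(f_i)$ of $\mathcal S$, define a linear map on this space by

$$\mathcal R(T)=\tfrac12\textstyle\sum_i[L(Tf_i),L(f_i)].$$

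Then $\mathcal R(a\wedge b)=[L(a),L(b)]$, and so

$$(\mathcal R(a\wedge b),p\wedge q)=\langle[L(a),L(b)]q,p\rangle=\langle a\circ p,b\circ q\rangle-\langle a\circ q,b\circ p\rangle .$$

Hence $\mathcal R$ is self-adjoint and $(\mathcal R(a\wedge b),a\wedge b)=\kappa(a,b)$. By the Cauchy–Schwarz inequality, it suffices to show that $\mathcal R$ is positive semidefinite.

An eigenvector $D$ with nonzero eigenvalue lies in the range of $\mathcal R$, so it is a derivation by fact 3. Cyclicity of the trace gives

$$(\mathcal R(D),D)=\tfrac14\textstyle\sum_i\mathrm{Tr}\big(L(Df_i)\,[D,L(f_i)]\big)=\tfrac14\sum_i\mathrm{Tr}\big(L(Df_i)^2\big)\ge0 .$$

So no eigenvalue is negative. ∎

**Lemma 4** *If $M\in\mathcal K^+$ and $M\circ Z+\{M,U,E\}=0$, then $\|Z\|_F\le\sqrt2\,\|E\|_2\|U\|_F$.*

**Proof:** With $W=Z+U\circ E$, the hypothesis reads $M\circ W=[L(U),L(E)]M$. Let $Y=L(M)^{-1}W$. Then

$$\|W\|_F^2=\langle M\circ W,Y\rangle=\langle[L(U),L(E)]M,Y\rangle,$$

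$$\kappa(Y,M)=\|W\|_F^2-\langle Q(M)Y,Y\rangle\le\|W\|_F^2 .$$

Lemma 3 now gives $\|W\|_F^2\le\kappa(U,E)$. Consequently

$$\|Z\|_F^2\le2\|W\|_F^2+2\|U\circ E\|_F^2\le2\langle U^2,E^2\rangle=2\langle U,L(E^2)U\rangle\le2\|E\|_2^2\|U\|_F^2 .$$

∎

**Theorem 2** *Lemma 2, Theorem 1 and Remark 1 hold in every euclidean Jordan algebra whose inner product satisfies (1), for every $P\in\mathcal K^+$, with (10) in place of (4).*

**Proof:** The relations (5) follow from (3) and the inner product of (10) with $I$. Let $g=Q(X^{1/2})$ and put

$$U=g^{-1}\Delta X,\qquad V=g\Delta S/\mu,\qquad E=gS/\mu-I,\qquad M=g(P^2)\in\mathcal K^+,$$

with $Z$ as before. Write each product $a\circ b$ in (10) as $\{I,a,b\}$. Apply $Q(P)$ and then $g$, using (9), and divide by $\mu$. The result is

$$\{M,U,I+E\}+\{M,I,V\}+\{M,I,I+E\}=\sigma M,$$

that is, $M\circ Z+\{M,U,E\}=0$. The homogeneous system gives the same equation with $U+V$ in place of $Z$. So Lemma 4 replaces Lemma 1 in Lemma 2 and Remark 1, and the rest of those arguments is unchanged.

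By fact 2, $d(X,S)^2=\langle S,Q(X)S\rangle-\langle X,S\rangle^2/r$. This expression is invariant under $(X,S)\mapsto(Q(G)^{-1}X,Q(G)S)$ for $G\in\mathcal K^+$, and is quadratic in $S$. This gives (2).

In the proof of Theorem 1, read each product $aba$ as $Q(a)b$. Identity (7) follows from the spectral decomposition of $U$. Fact 1 gives $\|U^2\|_F\le t^2$ and $\|Q(R)Z\|_F\le(1+t)\|Z\|_F$, and hence (8). The numerical estimates are the same. The two positivity conclusions hold because $g$ and $Q(R)$ map $\mathcal K^+$ bijectively onto itself. ∎

### 4.3 Iteration complexity

The *short-step method* repeats the step of Theorem 1, say with $\gamma=\Gamma=\delta=1/20$. The *predictor-corrector method* fixes $\tau\in(0,1/30]$. From a point of $\mathcal N_F(\tau)$ it follows the direction with $\sigma=0$ for as long as it stays in $\mathcal N_F(2\tau)$, and then takes a full step with $\sigma=1$. In both methods $P$ may change at every step.

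**Corollary 1** *In the setting of Theorem 1 or Theorem 2, start these methods in $\mathcal N_F(1/20)$ and $\mathcal N_F(\tau)$ respectively, with $\tau$ fixed. Each halves the duality gap in $\mathcal O(\sqrt r)$ iterations.*

**Proof:** The short-step parameters satisfy (6), and each step multiplies the gap by $1-1/(20\sqrt r)$. The corrector step is the case $\gamma=2\tau$, $\delta=0$, $\Gamma=\tau$ of the theorem.

For the predictor, take any step length $0\le\alpha\le\tau/(2\sqrt r)$. By (5) the gap is multiplied by $1-\alpha$. The scaled iterates are

$$I+\alpha U,\qquad (1-\alpha)I-\alpha U+Z',\qquad\text{where }Z'=\alpha Z+(1-\alpha)E .$$

Lemma 2 with $\delta=\sqrt r$ gives $\|\alpha U\|_F\le\tau$ and $\|Z'\|_F\le\tau+\sqrt2\tau^2$. Apply (7) and (8) with $1-\alpha,\alpha U,Z'$ in place of $\sigma,U,Z$. The resulting bound is at most

$$\tau^2+\alpha\tau+(1+\tau)(\tau+\sqrt2\tau^2)\le\tau+5\tau^2\le2\tau(1-\alpha).$$

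Positivity follows as in Theorem 1, so the point lies in $\mathcal N_F(2\tau)$. The predictor step therefore has length at least $\tau/(2\sqrt r)$. ∎

With the trace inner product, $r=n$ for hermitian $n\times n$ matrices over the reals, complex numbers or quaternions. For a quadratic cone of any dimension $r=2$, and for the octonion cone $r=3$. Ranks add under products, so a problem with $l$ quadratic cones has the bound $\mathcal O(\sqrt l)$.

## 5 Conclusion

Near the central path, the scaling $P$ affects the analysis only through the error $Z$, and $Z$ has a second-order bound independent of $P$. The theorem of [SA98] then reduces to identity (7). The bound on $Z$ can be proved inside the Jordan algebra, so Clifford algebras and the classification of symmetric cones are not needed, and the octonion cone is covered.

We have treated only feasible iterates in the Frobenius neighborhood. The question in [SA98] also mentions the $X^{1/2}SX^{1/2}$ method, which lies outside the Zhang family and is not considered here.
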